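# A Short Proof of the Worst Case LP Bound for the K-median Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the K-median problem on a tree, the integer optimum is at most $2-2/(K+1)$ times the optimum of the linear relaxation. We give a short, self-contained proof of this known tight bound. It rests on one exchange, which shows that the saving from an additional median is at most twice any earlier saving. Short proofs are also given for the known description of the path consistent 2-median polytope of a tree, and for a class of facets found by de Vries, Posner and Vohra. Their restricted formulation for 2-stars is shown to have an integer optimal solution for tree distances and unit demands, although it can have fractional extreme points.

**Key words and phrases:** K-median, trees, integrality gap, exchange argument, facets

## 1 Introduction

Let $T=(V,E)$ be a tree with $n$ vertices and positive edge lengths. Let $\tau(i,j)$ be the path from $i$ to $j$, and let $w_{ij}$ be its length. Vertex $i$ has demand $h_i\ge0$. The K-median problem, where $1\le K\le n$, asks for $K$ vertices, the *medians*, that serve the demands at least cost. With $x_{ij}=1$ when $j$ serves $i$, the problem is

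$$(IP)\qquad z^*=\min\sum_{i,j\in V}h_iw_{ij}x_{ij}$$

subject to $x_{ij}\in\{0,1\}$ and

$$\sum_{j\in V}x_{ij}=1,\qquad i\in V,\tag{1}$$

$$x_{ij}\le x_{jj},\qquad i,j\in V,\tag{2}$$

$$\sum_{j\in V}x_{jj}=K.\tag{3}$$

The relaxation (LP) requires only $x\ge0$ in place of integrality. Its value is $z^{LP}$.

Ward et al. [11] prove that $z^*\le(2-2/(K+1))z^{LP}$ by analyzing a vertex cover algorithm. De Vries, Posner and Vohra [2, Theorem 9] give a simpler proof for unit demands, and it is the simplest that we have found. It writes a fractional extreme point as a combination of two integer solutions, using a theorem of Bárány et al. [1]. Two inductive lemmas then construct a vertex cover of prescribed size and large weight in an auxiliary forest. For general metrics, Jain and Vazirani [4] round such a combination at the loss of a factor of two, but their bound does not give the sharp constant.

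This bound is our main theorem. We keep the auxiliary forest of [2], but replace both lemmas by a single exchange at one of its nodes. The exchange is not required to produce $K$ medians. It only compares two marginal savings, and the bound follows by averaging a linear inequality. No outside result is used. Mestre [8] also exchanges subtrees of a forest formed from two solutions, for partial covering. We have not found the comparison of savings (Lemma 3) in the literature.

Section 2 records some standard properties, with proofs, and Section 3 proves the main theorem. The next three sections are independent of it and treat three other principal results of [2]. Section 4 covers the 2-median polytope and Section 5 covers the facets. Section 6 covers 2-stars, where the statement in [2] needs a correction. Numbered references to [2] follow its preprint version. The unpublished works [3, 6, 11] are known to us only through [2].

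## 2 Properties of Nearest Median Assignments

For nonempty $M\subseteq V$, let $z(M)=\sum_i h_i\min_{j\in M}w_{ij}$. Let

$$f(k)=\min\{z(M):|M|=k\},\qquad \Delta_k=f(k-1)-f(k).$$

Then $z^*=f(K)$, $f(n)=0$, and each *saving* $\Delta_k$ is nonnegative. We write $t^+=\max\{t,0\}$.

Number the vertices. Write $k\prec_i j$ if $w_{ik}<w_{ij}$, or if $w_{ik}=w_{ij}$ and $k<j$.

**Property 1** *If $p\in\tau(i,j)$ and $k\prec_p j$, then $k\prec_i j$.*

Proof. Since $w_{ik}\le w_{ip}+w_{pk}$ and $w_{ij}=w_{ip}+w_{pj}$, we have $w_{ik}-w_{ij}\le w_{pk}-w_{pj}$. □

A solution is *path consistent* if

$$x_{ij}\le x_{pj},\qquad i,j\in V,\ p\in\tau(i,j).\tag{4}$$

**Property 2** *Some optimal solution of (LP) is path consistent.*

Proof. Take an optimal solution with diagonal entries $y_j$, and define

$$x_{ij}=\min\Big\{y_j,\ \Big(1-\sum_{k\prec_i j}y_k\Big)^+\Big\}.$$

Each row fills one unit from the nearest vertices first, subject to the capacities $y$. Also, $x_{jj}=y_j$. Hence $x$ is feasible and optimal. Property 1 gives (4). □

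Thus, $z^{LP}$ is the same whether or not (4) is imposed.

The next lemma is a form of the known integrality of plant location on a tree (Kolen [5], Bárány et al. [1]). We prove it by the standard device of sampling along a tree (see, for example, [10]), with a maximal coupling on each edge.

**Lemma 1** *There is a random nonempty set $M\subseteq V$ with $\mathbb E|M|=K$ and $\mathbb E\,z(M)\le z^{LP}$.*

Proof. Let $x$ be optimal and path consistent. Root $T$, and draw a label $\sigma(i)\in V$ for each vertex, from the top down. The label of the root is distributed according to its row of $x$. Suppose that $q$ is a child of $p$ and $\sigma(p)=j$. Set $\sigma(q)=j$ with probability $\min\{1,x_{qj}/x_{pj}\}$. Otherwise, draw $\sigma(q)=k$ with probability proportional to $(x_{qk}-x_{pk})^+$.

By (1), $\sum_j(x_{pj}-x_{qj})^+=\sum_k(x_{qk}-x_{pk})^+$. It follows inductively that, for every vertex $i$ and edge $pq$,

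$$\Pr[\sigma(i)=j]=x_{ij},\qquad \Pr[\sigma(p)=\sigma(q)=j]=\min\{x_{pj},x_{qj}\}.$$

By (4), a vertex with label $j$ therefore shares it, with probability one, with the next vertex on the path to $j$. So $j$ belongs to $M=\sigma(V)$ exactly when $\sigma(j)=j$. This gives $\mathbb E|M|=\sum_jx_{jj}=K$ and $\mathbb E\,z(M)\le\mathbb E\sum_ih_iw_{i\sigma(i)}=z^{LP}$. □

## 3 The Gap of the LP Relaxation

Let $A$ and $B$ be two sets of medians. Let $\alpha(i)$ and $\beta(i)$ be their first elements in the order $\prec_i$. The *cell* of $j\in A$ is $\alpha^{-1}(j)$. It contains $j$, and it is connected by Property 1. The cells of $B$ are defined in the same way.

Let $H$ be the simple bipartite graph on disjoint copies of $A$ and $B$ whose edges are the pairs $\alpha(i)\beta(i)$, $i\in V$. Two nodes are adjacent when their cells meet, so no node is isolated.

**Lemma 2** (as in [2]) *$H$ is a forest.*

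Proof. Root $T$, and call the highest vertex of a cell its top. If two cells meet, then the deeper of their tops lies in both. On a cycle of $H$, take a cell whose top is deepest. This top lies in both neighboring cells of the cycle. These are distinct cells of one partition, which is impossible. □

The next lemma is the key step.

**Lemma 3** *If $1\le a<b\le n$, then $\Delta_b\le2\Delta_{a+1}$.*

Proof. Let $A$ and $B$ be optimal sets of $a$ and $b$ medians. Root each component of $H$ at a node of $A$. The *surplus* of a node is the number of $B$-nodes minus the number of $A$-nodes in its subtree. The surpluses of the roots sum to $b-a>0$, so we may choose a deepest $A$-node $v$ with positive surplus.

The grandchildren of $v$ have surplus at most 0, so its children have surplus at most 1. The surpluses of the children sum to one more than that of $v$, and hence to at least 2. Therefore, *two children of $v$ have surplus exactly 1*.

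For $t=1,2$, let $A_t\subseteq A$ and $B_t\subseteq B$ be the nodes in the subtrees of these two children. Then $|B_t|=|A_t|+1$. Define

$$X_t=\{i\in V:\beta(i)\in B_t\},\qquad g_t=\sum_{i\in X_t}h_i\big(w_{i\alpha(i)}-w_{i\beta(i)}\big).$$

The sets $X_1$ and $X_2$ are disjoint. The only edge of $H$ that leaves $A_t\cup B_t$ joins $B_t$ to $v$. Consequently, $\alpha(i)\in A_t\cup\{v\}$ for $i\in X_t$, and $\alpha(i)\notin A_t$ for $i\notin X_t$.

Use $\beta$ on $X_t$ and $\alpha$ elsewhere. This requires only the medians $(A\setminus A_t)\cup B_t$, of which there are at most $a+1$. Hence, $f(a+1)\le f(a)-g_t$.

Next, use $\alpha$ on $X_1\cup X_2$ and $\beta$ elsewhere. This requires only the medians $(B\setminus(B_1\cup B_2))\cup A_1\cup A_2\cup\{v\}$, of which there are at most $b-1$. Hence, $f(b-1)\le f(b)+g_1+g_2$.

Together, these give $\Delta_b\le g_1+g_2\le2\Delta_{a+1}$. □

**Theorem 1** *On a tree with positive edge lengths and nonnegative demands,*

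$$z^*\le\Big(2-\frac2{K+1}\Big)z^{LP}.$$

*The inequality is strict if all demands are positive and $2\le K<n$.*

Proof. We may assume that $K<n$, because otherwise $z^*=0$. Let $\rho=2K/(K+1)$ and $\mu=\max_{k>K}\Delta_k$. Since $z^*=\sum_{k>K}\Delta_k$, we have $\mu\le z^*$. We claim that

$$\rho f(k)\ge z^*+(K-k)\mu,\qquad 1\le k\le n.\tag{5}$$

For $k>K$, the definition of $\mu$ shows that $f(k)$ itself is at least the right hand side. For $k\le K$, Lemma 3 shows that each of $\Delta_{k+1},\dots,\Delta_K$ is at least $\mu/2$. Thus $f(k)\ge z^*+(K-k)\mu/2$, and

$$\rho f(k)-z^*-(K-k)\mu\ \ge\ \frac{(K-1)z^*-(K-k)\mu}{K+1}\ \ge\ 0.\tag{6}$$

This proves (5). For the random set $M$ of Lemma 1,

$$\rho z^{LP}\ge\mathbb E\,\rho f(|M|)\ge z^*+(K-\mathbb E|M|)\mu=z^*.$$

It remains to prove strictness. Positive demands make every $\Delta_k$ positive. If $2\le K\le n-2$, then $\mu<z^*$, so the last inequality in (6) is strict. The event $|M|\le K$ has positive probability, and hence $\rho z^{LP}>z^*$. If $2\le K=n-1$, then every solution of (LP) has $\sum_{i\ne j}x_{ij}=1$. Thus $z^{LP}\ge\min_{i\ne j}h_iw_{ij}=z^*>0$, while $\rho>1$. □

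The strict form stated in [2] must exclude $K=1$, where $z^*=z^{LP}$, and $K=n$, where both values vanish. By continuity, the weak form also holds when some edges have length zero.

The following example from [2] shows that the constant is best possible, even for unit demands (see also [7]). Join a center $c$ by edges of length 1 to an end of each of $K+1$ paths. Each path has $m$ vertices and edges of length $\epsilon$. Any $K$ medians either miss two paths, or miss both $c$ and one path. Hence $z^*\ge2m$. Placing $1/K$ at $c$ and $(K-1)/K$ at each of its neighbors gives $z^{LP}\le m(K+1)/K+1+O(\epsilon)$. Now let $\epsilon\to0$ and then $m\to\infty$.

## 4 Two Medians

Let $d_i$ be the degree of $i$ in $T$, and consider the equations

$$\sum_{i\in V}(d_i-2)x_{ij}+x_{jj}=0,\qquad j\in V.\tag{7}$$

The next result is reported by Lemke [6] and proved by Goemans [3], who projects an extended formulation. It contains Theorems 6–8 of [2]. We give an explicit decomposition, whose variables may well be those of Goemans.

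**Theorem 2** *The solutions of (1), (4) and (7) form the convex hull of the path consistent solutions of (IP) with $K=2$.*

Proof. A path consistent solution with two medians is obtained by deleting an edge $e$ and assigning the two sides to vertices $j$ and $k$, one on each side. Denote it by $x^{ejk}$.

Let $x$ satisfy (1) and (4). For a vertex $j$ and an edge $e=pq$, where $q$ is the end nearer to $j$, put $u_{ej}=x_{qj}-x_{pj}\ge0$. Each $i\neq j$ is the far end of one edge and the near end of $d_i-1$ edges. So $\sum_eu_{ej}=\sum_i(d_i-2)x_{ij}+2x_{jj}$, and (7) says that $\sum_eu_{ej}=x_{jj}$. Every $x^{ejk}$ satisfies this condition.

Conversely, suppose that $x$ satisfies it. The terms $u_{ej}$ along $\tau(i,j)$ telescope to $x_{jj}-x_{ij}$. Hence,

$$x_{ij}=\sum_{e\text{ not on }\tau(i,j)}u_{ej}.\tag{8}$$

Subtracting the equations (1) for the two ends of $e$ shows that $\sum_ju_{ej}$ has the same value $t_e$ over either side of $e$. For each $e$ with $t_e>0$ and each unordered pair $j,k$ separated by $e$, give $x^{ejk}$ the weight $u_{ej}u_{ek}/t_e$. By (8), the weighted sum is $x$. By (1), the weights sum to 1. □

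## 5 A Class of Facets for General Graphs

The convex hull of the solutions of (IP) does not depend on the graph. Partition $V$ into nonempty sets $R$, $S$ and $U$, where $2\le K<|R|$, and let $m=|R|-K$. Consider

$$\sum_{u\in U}x_{uu}+\frac1m\sum_{\substack{i,j\in R\\ i\ne j}}x_{ij}+\frac1{m+1}\sum_{i\in R,\ j\in S}x_{ij}\ \ge\ 1.\tag{9}$$

This is inequality (10) of [2], after division by $m(m+1)$ and use of (3). Zhao and Posner [12] give a larger class, which we do not treat. As in [2], we determine the equations that hold on the face. Normalizing the coefficients inside $R$ to zero removes the need for the seven lemmas used there.

**Theorem 3** ([2, Theorems 12 and 13]) *For such a partition, (9) defines a facet of the convex hull of the solutions of (IP).*

Proof. Validity is clear if $U$ contains a median. If all medians are in $R$, then its $m$ other vertices contribute $1/m$ each. In the remaining case, at least $m+1$ vertices of $R$ contribute at least $1/(m+1)$ each.

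The following solutions satisfy (9) with equality. In each, the non-medians outside $R$ may be assigned to any medians.

(a) All medians are in $R$.

(b) There are $K-1$ medians in $R$ and one median $l\notin R$. All non-medians of $R$ are assigned to $l$.

(c) There are $K-2$ medians in $R$, one median $s\in S$ and one median $u\in U$. All non-medians of $R$ are assigned to $u$.

The face is proper, because in (b) with $l\in S$, reassigning a non-median of $R$ to a median in $R$ makes (9) strict.

Suppose that $\pi x=\pi_0$ on the face. Let $j\in R$, and let $i,j,l$ be distinct, with $l\in R$ or $i\notin R$. In some solution of type (a) or (b), vertex $i$ can be assigned to either $j$ or $l$. Thus $\pi_{ij}=\pi_{il}$. After subtracting multiples of (1), we may assume that $\pi_{ij}=0$ for $i\ne j$, unless $i\in R$ and $j\notin R$.

By (a), $\sum_{j\in M}\pi_{jj}=\pi_0$ for all $K$-subsets $M$ of $R$. Since $K<|R|$, the coefficients $\pi_{jj}$, $j\in R$, are equal. Subtracting a multiple of (3) makes them zero, and then $\pi_0=0$.

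Fix $l\notin R$. By (b), $\pi_{ll}+\sum_{i\in J}\pi_{il}=0$ for all $(m+1)$-subsets $J$ of $R$. Since $m+1<|R|$, the coefficients $\pi_{il}$, $i\in R$, have a common value $\gamma_l$, and $\pi_{ll}=-(m+1)\gamma_l$.

Finally, (c) gives $\pi_{ss}+\pi_{uu}+(m+2)\gamma_u=0$. That is, $\gamma_u=(m+1)\gamma_s$ for all $s\in S$ and $u\in U$. So, modulo (1) and (3), one scalar determines $(\pi,\pi_0)$. The face therefore has codimension one. □

## 6 Stars with Two Vertices on Each Branch

A *2-star* has a center $c$, neighbors $q\in N=\{1,\dots,d\}$, and one leaf $q'$ attached to each $q$. In this section, all demands are 1. Let $(LP')$ be (LP) together with (4) and

$$x_{iq'}=0\ \ (i\ne q'),\qquad x_{iq}=0\ \ (i\notin\{c,q,q'\}),\qquad q\in N,\tag{10}$$

$$\sum_{q\in Y}(x_{q'q'}-x_{cc})\le(K-d)(1-x_{cc}),\qquad Y\subseteq N.\tag{11}$$

Equations (10) are the restrictions in Theorem 10 and Lemma 11 of [2]. For $K\ge d$, the nontrivial inequalities (11) are the inequalities (15) there. For $K<d$, they force $x_{cc}=1$, as in [2].

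Theorem 14 of [2] asserts that this polytope is integral. Read literally, this is false. Let $d=K=3$, and take the midpoint of the nearest median assignments for $\{c,2\}$ and $\{c,2,1,1'\}$. This point is feasible and lies on the face

$$x_{cc}=x_{22}=x_{2'2}=x_{3c}=x_{3'c}=1,\qquad x_{1'1}=0,\qquad x_{1'c}=x_{1c}.$$

On this face, $x_{11}=x_{1'1'}$, and (3) forces both to equal $1/2$. So the face is a single fractional point. We prove instead the statement for objectives given by tree distances.

**Theorem 4** *On a 2-star with positive edge lengths and unit demands, $(LP')$ has an integer optimal solution.*

Proof. Let $x$ be optimal. Put $y_j=x_{jj}$, $\theta=y_c$, $\kappa=K-d$ and $\xi_q=y_q+y_{q'}-1$. By (1), (2) and (10), we have $y_q\ge1-\theta$ and $x_{q'c}\ge(-\xi_q)^+$. Thus $x$ costs at least

$$\varphi(y)=(1-y_c)\min_{q\in N}w_{cq}+\sum_{q\in N}\Big[w_{cq}(1-y_q)+w_{qq'}(1-y_{q'})+w_{cq}(1-y_q-y_{q'})^+\Big].$$

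Let $Z$ consist of the vectors $\bar y\in[0,1]^V$ with sum $K$ such that $\bar y_q+\bar y_{q'}\ge1$ when $\xi_q\ge0$, and $\bar y_q+\bar y_{q'}\le1$ when $\xi_q<0$. The function $\varphi$ is affine on $Z$. The constraints of $Z$ place integer bounds on sums over a laminar family. The incidence matrix of a laminar family is totally unimodular [9], so $Z$ is integral.

Let $Z^1$ be the face of $Z$ where $\bar y_c=1$. Let $Z^0$ be the face where $\bar y_c=0$ and $\bar y_q=1$ for all $q\in N$. For an integer point $\bar y$ of either face, nearest median assignment gives a solution of $(LP')$ of cost $\varphi(\bar y)$. It therefore suffices to show that $y$ is in the convex hull of $Z^0\cup Z^1$. This is immediate for $\theta\in\{0,1\}$, so let $0<\theta<1$.

We claim that there are numbers $t_q$ with sum $\kappa(1-\theta)$ such that

$$(y_{q'}-\theta)^+\le t_q\le\min\{1-\theta,\ \xi_q^+\}.$$

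Each interval is nonempty because $y_q\ge1-\theta$. The lower bounds sum to at most $\kappa(1-\theta)$ by (11). For the upper bounds, let $r$ be the number of $q$ with $\xi_q\ge1-\theta$. If $r\ge\kappa$, they sum to at least $\kappa(1-\theta)$. If $r\le\kappa-1$, we use $\sum_q\xi_q=\kappa-\theta$ and $\xi_q\le1$ to see that they sum to at least

$$r(1-\theta)+(\kappa-\theta-r)=\kappa-(r+1)\theta\ge\kappa(1-\theta).$$

This proves the claim. Define $y^0_c=0$, $y^0_q=1$ and $y^0_{q'}=t_q/(1-\theta)$. Define $y^1$ by $y=(1-\theta)y^0+\theta y^1$. Then $y^1_c=1$ and

$$\theta y^1_q=y_q-1+\theta,\qquad \theta y^1_{q'}=y_{q'}-t_q,\qquad \theta(y^1_q+y^1_{q'}-1)=\xi_q-t_q.$$

The bounds on $t_q$ now give $y^0\in Z^0$ and $y^1\in Z^1$. □

## 7 Remaining Questions

Lemma 3 uses the tree only to ensure that $H$ is a forest. It is natural to ask whether a similar comparison of savings holds, with another constant, for graphs of bounded treewidth. Also, Theorem 2 decomposes a solution one edge at a time. We do not know whether this approach leads to a description of the polytope for three medians.
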